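# Data distribution tailoring with marginal requirements: the exponents of excess cost and a square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Data distribution tailoring asks for the cheapest way to sample from several sources until every group reaches a required count. We study marginal requirements, where a tuple counts toward one group per attribute. Distributions are known, samples are independent, and duplicates are ignored. We fix the sources, scale the requirements by $q$, and ask how much the best adaptive policy pays above the linear programming bound. We prove that this excess is always $\Theta(q^{1/2})$, $\Theta(q^{1/4})$ or $O(q^{1/8})$. We then construct two-attribute instances with excess $q^{\alpha+o(1)}$ for every $\alpha\in(0,1/8]$. With real probabilities, the set of growth exponents is therefore exactly $[0,1/8]\cup\{1/4,1/2\}$. Rational probabilities already give irrational exponents. Finally, consider two-attribute instances given as tables of total size $N$. Unless NP $\subseteq$ BPP, no polynomial-time policy always comes within $\mathrm{poly}(N)\,q^{1/2-\delta}$ of the optimal cost, for any fixed $\delta>0$. The exponent $1/2$ is tight.

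## 1 Introduction

An analyst who needs a representative data set must often assemble it from providers that charge per tuple, none of which has the right composition. The data distribution tailoring (DT) problem of Nargesian et al. [1] and Chang et al. [2] models this task. Their analyses assume disjoint groups. In practice, requirements are often placed on each attribute separately, an extension raised in [2, § 7].

*Example 1* A clinical study needs $q$ patients from each of six age bands and $q$ patients from each of six regions. It has no requirement on age–region pairs. At least $6q$ records must be bought. Suppose that some mixture of providers meets all twelve counts in expectation with exactly $6q$ records. Random fluctuations can still force extra purchases. How many does the best adaptive plan need?

Work on allocation problems with finitely many types suggests two possible answers. There, the gap to the linear programming bound is constant for nondegenerate instances, and can be of order $\sqrt q$ for degenerate ones [3, 4]. For accept/reject decisions, simple policies come within a constant of the true optimum in both cases [4–6]. Marginal requirements behave differently. For one set of thirteen providers, the answer in Example 1 is $q^{1/12+o(1)}$.

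**Table 1** Optimal excess cost. Depth is defined in § 3.1

| Instances | Excess | Section |
|---|---|---|
| Depth 1 | $\Theta(q^{1/2})$ | § 3 |
| Depth 2 | $\Theta(q^{1/4})$ | § 3 |
| Depth at least 3 | $O(q^{1/8})$ | § 3 |
| A family with two attributes | $q^{\alpha+o(1)}$, any $\alpha\in(0,1/8]$ | § 4 |

**Summary of Results** All results concern known distributions and independent samples.

- We define the *depth* of an instance, which linear programming computes, and prove the first three rows of Table 1 for any number of attributes. (§ 3)
- We construct instances whose exponent is set by the angle of a planar cone. This completes the list of possible exponents: $[0,1/8]\cup\{1/4,1/2\}$. (§ 4)
- We prove that, with two attributes, the factor multiplying $\sqrt q$ is NP-hard to approximate within any constant. Unless NP $\subseteq$ BPP, no efficient policy has additive error $\mathrm{poly}(N)\,q^{1/2-\delta}$. (§ 5)

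## 2 Problem definition

### 2.1 Data sources and groups

There are $n$ sources $D_1,\dots,D_n$. A query to $D_i$ costs $C_i>0$ and returns an independent tuple from a known distribution. As in the default model of [2], duplicates are ignored.

Each group $G_1,\dots,G_m$ consists of the tuples with a given value of a given attribute. We list only groups with a positive requirement, and assume that each appears in some source. The *outcome* of a query is the tuple's membership vector in $\{0,1\}^m$. The mean outcome of $D_i$ is $p_i$.

### 2.2 Query and cost model

Fix a vector $Q$ of positive integers. At scale $q$, a policy queries sources adaptively until it holds at least $qQ_j$ tuples of every group $G_j$. Let $F(q)$ be the least expected cost. This is a finite-state stochastic shortest path problem, so an optimal policy exists. It makes $O(q)$ queries in expectation.

To record surplus, we add for each group a *discard*, with cost $0$ and deterministic outcome $-e_j$. Sources and discards together are called *moves*, and the notation $C_i,p_i$ applies to all of them. Let

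$$f=\min\Big\{\sum_i C_ix_i:\ \sum_i x_ip_i=Q,\ x\ge0\Big\}.\tag{1}$$

The expected move counts of a policy, divided by $q$, are feasible in (1). Hence $F(q)\ge qf$.

**Definition 1** The *excess* of an instance is $W(q)=F(q)-qf$. Its *exponent* is $\limsup_{q\to\infty}\ln(1+W(q))/\ln q$.

In § 3 and § 4, the instance is fixed and $q$ is large. The unsubscripted letters $c$ and $C$ denote positive constants that do not depend on $q$ and may change from line to line.

### 2.3 A martingale inequality

All our lower bounds use the following form of Burkholder's weak-type inequality [7].

**Lemma 1** *Let $M$ be a martingale in a Euclidean space, with $M_0=0$ and increments of norm at most $B$. Let $\tau$ be a stopping time with finite mean, and let $V=\sum_{t<\tau}\mathbb E[\,|M_{t+1}-M_t|^2\mid\mathcal F_t]$. For every $\lambda\ge B^2$,*

$$\lambda\,\mathbb P[V\ge\lambda]\ \le\ \mathbb E\min(V,\lambda)\ \le\ 25\sqrt\lambda\;\mathbb E|M_\tau|.$$

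*Proof* The function $\varphi(x)=\sqrt{\lambda+|x|^2}-\sqrt\lambda$ is convex and at most $|x|$. On $|x|\le2\sqrt\lambda$, its Hessian is at least $I/(12\sqrt\lambda)$. Let $V'$ be the part of $V$ from steps with $|M_t|\le\sqrt\lambda$. Taylor's formula and optional stopping give

$$\mathbb E|M_\tau|\ge\mathbb E\varphi(M_\tau)\ge\mathbb EV'/(24\sqrt\lambda).$$

Moreover, $\min(V,\lambda)\le V'+\lambda\mathbf 1[\max_{t\le\tau}|M_t|>\sqrt\lambda]$. By Doob's inequality, the last event has probability at most $\mathbb E|M_\tau|/\sqrt\lambda$. □

## 3 General instances

In this section, we define the depth (§ 3.1), give a policy (§ 3.2), and prove matching lower bounds for depths 1 and 2 (§ 3.3).

### 3.1 Depth

For a set $S$ of moves, let $\operatorname{cone}(S)$ be the cone generated by their means. Let $T_1$ be the set of moves with positive weight in some optimal solution of (1). Given $T_k$, define:

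- $L_k$, the linear span of $\{p_i:i\in T_k\}$;
- $S_k$, the set of moves in $T_k$ all of whose possible outcomes lie in $L_k$;
- if $Q\in\operatorname{cone}(S_k)$, the set $T_{k+1}$ of moves with positive weight in some representation $Q=\sum_{i\in S_k}x_ip_i$ with $x\ge0$.

Informally, $S_k$ contains the moves whose noise can be corrected by changing the mixture within $T_k$.

**Definition 2** The *depth* is the least $k$ with $Q\notin\operatorname{cone}(S_k)$, or $\infty$ if there is none.

The sets $T_k$ decrease, and they are constant once two consecutive ones agree. For rational input, polynomially many linear programs therefore compute the depth. By averaging representations, $Q$ is a combination of the means in $T_k$ with all weights positive.

**Theorem 1** *For each integer $k\ge1$, an instance of depth at least $k$ has $W(q)=O(q^{2^{-k}})$. An instance of depth 1 has $W(q)=\Theta(q^{1/2})$, and an instance of depth 2 has $W(q)=\Theta(q^{1/4})$.*

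Lemma 2 gives the upper bounds and Lemma 3 gives the lower bounds. Both use strict complementarity [8]: there is an optimal dual solution $y$ of (1), with $y\cdot Q=f$, whose reduced costs

$$\gamma_i=C_i-y\cdot p_i\ \ge0$$

vanish exactly on $T_1$.

### 3.2 Upper bound

Suppose the depth is at least $k$. For each $j\le k$, the positive representation of $Q$ can be perturbed to represent any nearby vector of $L_j$. So there are an integer $H$ and an $\varepsilon>0$ with the following property. Every $\mu\in L_j$ with $|\mu-Q/H|\le\varepsilon$ is the mean outcome of a random choice among the moves of $T_j$ and doing nothing. Set $B=2\sqrt m$ and $L_0=\mathbb R^m$.

**Algorithm 1** Cascade

1. Set $t\leftarrow Hq$ and $r\leftarrow qQ$.
2. For $j=k,k-1,\dots,1$:
   - Set $\mu\leftarrow r/t$.
   - While $|t\mu-r|+B\le\varepsilon(t-1)/k$: make a random choice from $T_j$ as above, with mean $\mu$; subtract its outcome from $r$; decrease $t$ by one.
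3. Complete each unmet group by querying a source that contains it.

Discards in step 2 change only the variable $r$. Thus $r$ is always an upper bound, in every coordinate, on the required count minus the collected count.

**Lemma 2** *Cascade has expected cost at most $qf+O(q^{2^{-k}})$.*

*Proof* We claim that phase $j$ starts with $\mu\in L_j$ and $|\mu-Q/H|\le(k-j)\varepsilon/k$. This holds for $j=k$.

During phase $j$, the vector $M=t\mu-r$ is a martingale that starts at zero and has increments of norm at most $B$. The increments lie in $L_{j-1}$, since $T_j\subseteq S_{j-1}$ for $j>1$. The loop condition keeps $|M|\le\varepsilon t/k$ and $t\ge1$. The next value of $\mu$ is $\mu-M/t$, which proves the claim.

Let $t_j$ and $t_{j-1}$ be the values of $t$ at the start and end of phase $j$. At the end, $t_{j-1}<1+k(|M|+B)/\varepsilon$. The phase has at most $t_j$ steps, so $\mathbb E[t_{j-1}\mid t_j]\le C\sqrt{t_j}$. Jensen's inequality gives $\mathbb Et_0=O(q^{2^{-k}})$. The final residual satisfies $|r|\le Ct_0$.

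Every move in step 2 lies in $T_1$ and so costs $y\cdot p_i$. Hence step 2 has expected cost $qf-y\cdot\mathbb Er$. Step 3 has expected cost $O(\mathbb E|r|)$. □

### 3.3 Lower bounds

**Lemma 3** *Depth 1 implies $W(q)=\Omega(q^{1/2})$, and depth 2 implies $W(q)=\Omega(q^{1/4})$.*

*Proof* Run an optimal policy and discard the surplus at the end. Let $n_i$ count the uses of move $i$. Let $M$ be the sum, over all queries, of the outcome minus its mean. Then

$$\sum_in_ip_i+M=qQ,\qquad \mathbb EM=0,\qquad \mathbb E|M|^2=O(q).\tag2$$

Taking the inner product with $y$ and then expectations gives $W=\sum_i\gamma_i\,\mathbb En_i$. So the expected number of moves outside $T_1$ is $O(W)$.

Let $\Pi_k$ be the orthogonal projection onto $L_k^\perp$. Applying $\Pi_1$ to (2) gives $\mathbb E|\Pi_1M|=O(W)$. Each move in $T_1\setminus S_1$ adds at least a constant to the variance of this projected martingale.

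Let $U$ be the number of moves made outside $S_1$. Apply Lemma 1 to the moves in $T_1\setminus S_1$, and Markov's inequality to the moves outside $T_1$. This gives

$$\mathbb P[U\ge\lambda]\le CW/\sqrt\lambda\qquad\text{for all }\lambda\ge C.\tag3$$

*Depth 1.* The distance from $qQ$ to $\operatorname{cone}(S_1)$ is a positive constant times $q$. By (2), it is at most $|M|+CU$. Hence $U\ge cq$ with probability tending to one, and (3) gives $W\ge c\sqrt q$.

*Depth 2.* Let $N_1$ and $N_2$ count the moves made in $S_1\setminus T_2$ and in $T_2\setminus S_2$. Apply strict complementarity to the program defining $T_2$, with zero objective. It gives a vector $\ell$ with $\ell\cdot p_i=0$ on $T_2$ and $\ell\cdot p_i\ge1$ on $S_1\setminus T_2$. In particular, $\ell\cdot Q=0$. From (2), for a suitable constant $b$,

$$N_1\le-\ell\cdot M+bU,\qquad |\Pi_2M|\le b(N_1+U).\tag4$$

By Lemma 2 and (3), $U/q\to0$ in probability. The same holds for $|M|/q$, and by (4) for $N_1/q$. The distance from $qQ$ to $\operatorname{cone}(S_2)$ is linear in $q$ and at most $|M|+C(U+N_1+N_2)$. So $N_2\ge cq$ with probability tending to one. Each of these moves adds at least a constant to the variance of the martingale projected by $\Pi_2$. Lemma 1 with $\lambda=q$ gives $\mathbb E|\Pi_2M|\ge c\sqrt q$.

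Put $Y=|\Pi_2M|+b\,\ell\cdot M$. Then $\mathbb EY\ge c\sqrt q$ and $\mathbb EY^2=O(q)$, while (4) gives $Y\le CU$. The Paley–Zygmund inequality for $\max(Y,0)$ yields $\mathbb P[U\ge c\sqrt q]\ge c$. By (3), $W\ge cq^{1/4}$. □

This completes the proof of Theorem 1.

*Remark* With one attribute, only the exponents $0$ and $1/2$ occur. If $Q\in\operatorname{cone}(S_1)$, then every unit vector $e_j$ is an outcome of a source in $S_1$. Hence $L_1=\mathbb R^m$ and $T_2=S_1=T_1$, so the depth is infinite.

## 4 A continuum of exponents

Theorem 1 might suggest that the exponents continue as $1/8,1/16,\dots$ In this section, we show that every value below $1/8$ occurs. We give the instance (§ 4.1), two potential functions (§ 4.2), and matching bounds (§ 4.3).

### 4.1 The instance

Fix $\omega\in(0,\pi)$. The instance $I_\omega$ has two attributes, each with values $0,\dots,5$. All twelve groups require $q$ tuples. Table 2 lists the thirteen sources, each of unit cost.

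**Table 2** Specification of $I_\omega$

| Sources | Tuple returned |
|---|---|
| Five *fillers* | $(j,j)$, one source for each $j=0,\dots,4$ |
| One *bulk* source | $(4,4)$ or $(5,5)$, each with probability $1/2$ |
| One *targeted* source | With probability $1/2$, the tuple $(5,5)$. Otherwise one of the pairs $\{0,1\},\{0,2\},\{1,2\}$, with weights $1-\lvert\cos\omega\rvert,\ 1-\lvert\cos\omega\rvert,\ \lvert\cos\omega\rvert$, in uniformly random order |
| Two *exact repairs* | The first returns $(0,1)$. The second returns $(0,2)$ if $\omega\le\pi/2$, and $(2,0)$ otherwise |
| Four *noisy repairs* | One source for each of $(0,1),(1,0),(0,2),(2,0)$. It returns that tuple with probability $1/2$, and each of $(0,3),(3,0)$ with probability $1/4$ |

**Theorem 2** *The instance $I_\omega$ has $W(q)=q^{\alpha+o(1)}$, where*

$$\alpha=\frac{\pi-\omega}{8\pi-4\omega}.$$

Each tuple counts toward exactly one of the six groups of the first attribute, so $f\ge6$. Weight 2 on the bulk source and weight 1 on fillers $0,\dots,3$ give $f=6$.

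Let $A_j$ and $B_j$ count the collected tuples with value $j$ in the first and second attribute. Define the imbalances

$$z=(A_1-B_1,\ A_2-B_2),\qquad v=A_3-B_3.$$

If a policy stops after $6q+\Delta$ queries, then

$$\Delta=\sum_j(A_j-q)=\sum_j(B_j-q)\ \ge\ \tfrac12\big(\|z\|_1+|v|\big).\tag5$$

Generate an independent stream of tuples for each source in advance. Let $Z_t$ be the contribution to $z$ of the first $t$ tuples of the targeted stream. This is a mean-zero random walk with step covariance

$$\Gamma\ \propto\ \begin{pmatrix}1&-|\cos\omega|\\-|\cos\omega|&1\end{pmatrix}.$$

We measure lengths and angles in the plane with the inner product $x^{\mathsf T}\Gamma^{-1}x'$, in which the steps have identity covariance.

Let $K$ be the cone generated by $e_1,e_2$ if $\omega\le\pi/2$, and by $e_1,-e_2$ otherwise. The exact repairs can cancel precisely the integer points of $K$. In our inner product, $K$ has opening angle $\omega$. Put

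$$\theta_0=\pi-\omega/2,\qquad \kappa=\frac{\pi}{2\theta_0}\in(\tfrac12,1),\qquad\text{so that}\quad\alpha=\frac{1-\kappa}4.$$

The intuition is as follows. The bulk source may overshoot value 4 by about $\sqrt q$. Avoiding this takes about $\sqrt q$ targeted queries, which move $z$ by $q^{1/4}$. Cancelling $z$ with noisy repairs moves $v$ by $q^{1/8}$.

A policy does better by gambling: it keeps querying the targeted source until $z$ enters $K$. The gamble fails with probability about $q^{-\kappa/4}$. In that case $|z|$ has grown to about $\sqrt q$, and the excess is about $q^{1/4}$. The product is $q^\alpha$.

### 4.2 Potential functions

Use polar coordinates $(r,\theta)$, with $\theta=0$ opposite to the bisector of $K$. The complement of $K$ is $\{r>0,\ |\theta|<\theta_0\}$. For $\beta\in(1/2,1)$ and $|\theta|<\pi$, let

$$u(x)=r^\beta\big(\cos\beta\theta-\tfrac12\cos\beta\theta_0\big).$$

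The function $r^\beta\cos\beta\theta$ is harmonic, and the Laplacian of $r^\beta$ is $\beta^2r^{\beta-2}$. Let $\xi$ be a step of $Z$. Uniformly over $x\notin K$ with $r$ large, Taylor's formula gives

$$\mathbb Eu(x+\xi)-u(x)=-\tfrac14\beta^2\cos(\beta\theta_0)\,r^{\beta-2}+O(r^{\beta-3}).\tag6$$

**Lemma 4** *For $\beta\ne\kappa$ and a sufficiently large constant $R$, the following hold.*

*(a) Suppose $\beta<\kappa$. Then $c|x|^\beta\le u(x)\le C|x|^\beta$ off $K$. If $x\notin K$ and $|x|\ge R$, then $u(x+\xi)\ge0$ and $\mathbb Eu(x+\xi)\le u(x)$.*

*(b) Suppose $\beta>\kappa$. Let $g=\max(u-2R^\beta,0)$ off $K$, and $g=0$ on $K$. Then $g$ is Lipschitz. For all $x$, we have $g(x)\le C\operatorname{dist}(x,K)^\beta$ and $\mathbb Eg(x+\xi)\ge g(x)$.*

*Proof* In case (a), $\cos\beta\theta_0>0$. The angular factor of $u$ is therefore bounded away from zero on an interval slightly larger than $[-\theta_0,\theta_0]$. Also, (6) is negative for large $r$.

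In case (b), $\cos\beta\theta_0<0$. So (6) is positive for large $r$, and the angular factor is negative at $\pm\theta_0$. Hence there is a $\theta_1<\theta_0$, independent of $R$, such that $g(x)>0$ implies $r\ge R$ and $|\theta|<\theta_1$.

At such points, the gradient of $u$ is bounded, $\operatorname{dist}(x,K)\ge cr$, and $x+\xi\notin K$. Thus $\mathbb Eg(x+\xi)\ge\mathbb Eu(x+\xi)-2R^\beta\ge g(x)$. Where $g(x)=0$, both inequalities are immediate. Since $g$ is continuous and has bounded gradient where it is positive, it is Lipschitz. □

### 4.3 Matching bounds

**Lemma 5** *The instance $I_\omega$ has $W(q)\le q^{\alpha+o(1)}$.*

*Proof* Fix $\beta\in(1/2,\kappa)$. Put $s=\lceil\sqrt q\ln q\rceil$ and $\Lambda=\sqrt q/\ln q$. Consider the following policy.

1. Query the targeted source until the first time $\sigma\ge s$ at which $Z_\sigma\in K$, or $|Z_\sigma|<R$, or $|Z_\sigma|\ge\Lambda$, or $\sigma\ge q/10$.
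2. Bring $z$ to zero, using exact repairs if $Z_\sigma\in K$ and noisy repairs otherwise.
3. Query the bulk source until value 5 is complete.
4. Complete the other values with fillers.

Each of the following events has probability at most $e^{-c\ln^2q}$.

- *Step 1 reaches its time limit.* By the central limit theorem, each block of $\lceil\Lambda^2\rceil$ steps has displacement above $2\Lambda$ with probability at least $c$. Any such block after time $s$ ends step 1.
- *Steps 1 and 2 take more than $q$ queries.* We have $\|Z_\sigma\|_1\le q/5+2$. Each repair query reduces $\|z\|_1$ by one with probability at least $1/2$.
- *Step 3 returns more than $q$ copies of $(4,4)$.* Except with probability $e^{-cs}$, step 1 supplies at least $s/4$ copies of $(5,5)$. An overshoot then needs more than $q$ heads in at most $2q-s/4$ fair tosses, and Hoeffding's inequality applies.

The total number of queries has second moment $O(q^2)$. So these events contribute $o(1)$ to the expected excess.

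Outside these events, no count exceeds $q$ before step 4. The only imbalances are $A_3-B_3=v$ and $A_0-B_0=-v$, so the policy ends with $\Delta=|v|$.

If $Z_\sigma\in K$, then $v=0$. Otherwise $v$ is a sum of independent signs, whose number has conditional mean $\|Z_\sigma\|_1$. If $Z_\sigma\notin K$ and the time limit was not reached, then $|Z_\sigma|<R$ or $|Z_\sigma|\ge\Lambda$. Therefore

$$W\le C+C\,\mathbb E\big[|Z_\sigma|^{1/2};\ Z_\sigma\notin K,\ |Z_\sigma|\ge\Lambda\big]\le C+C\Lambda^{1/2-\beta}\,\mathbb E\big[|Z_\sigma|^\beta;\ Z_\sigma\notin K\big].$$

On the event $Z_s\notin K$, Lemma 4(a) shows that $u(Z_{t\wedge\sigma})$, for $t\ge s$, is a nonnegative supermartingale. The last expectation is thus at most $C\,\mathbb E|Z_s|^\beta\le Cs^{\beta/2}$. This gives $W\le q^{(1-\beta)/4+o(1)}$. Now let $\beta\uparrow\kappa$. □

**Lemma 6** *The instance $I_\omega$ has $W(q)\ge q^{\alpha-o(1)}$.*

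*Proof* Fix $\beta\in(\kappa,1)$ and an optimal policy. Let $\sigma$ be its number of targeted queries and $U$ its number of noisy repair queries. By Lemma 5, $W=\mathbb E\Delta=o(\sqrt q)$. We bound $\mathbb Eg(Z_\sigma)$ from both sides.

*From below.* Put $s=\lceil\sqrt q\rceil$. Let $\mathcal E$ be the event that the bulk stream has at least $q+s$ copies of $(4,4)$ before its $(q-s)$-th copy of $(5,5)$. Let $\mathcal E'$ be the event $g(Z_s)\ge s^{\beta/2}$. The two events are independent, and by the central limit theorem each has probability at least $c$.

Only the bulk and targeted sources supply value 5. So on $\mathcal E$, either $\sigma\ge s$ or $\Delta\ge s$. Since $\mathbb P[\Delta\ge s]=o(1)$, we get $\mathbb P[\mathcal E',\ \sigma\ge s]\ge c$.

By Lemma 4(b), the value of $g$ at the current position of the walk is a submartingale along the policy's run, with bounded increments. Optional stopping gives

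$$\mathbb Eg(Z_\sigma)\ge\mathbb Eg(Z_{\sigma\wedge s})\ge cq^{\beta/4}.\tag7$$

*From above.* Let $Y=\operatorname{dist}(Z_\sigma,K)$. The final value of $z$ equals $Z_\sigma$, minus a point of $K$, plus at most $U$ bounded steps. By (5), $Y\le C(\Delta+U)$.

The process $v$ is a martingale with accumulated variance $U/2$, and its final value has $\mathbb E|v|\le2W$. Lemma 1 for $U$ and Markov's inequality for $\Delta$ give

$$\mathbb P[Y\ge\lambda]\le C(W+1)/\sqrt\lambda\qquad\text{for all }\lambda>0.$$

Put $\Lambda=\sqrt q\ln q$. Since $\beta>1/2$, integration yields

$$\mathbb E[Y^\beta;\ Y\le\Lambda]\le C(W+1)\Lambda^{\beta-1/2}.$$

For the remaining part, we have $\mathbb EY^2\le\mathbb E|Z_\sigma|^2=O(q)$. Markov's and Hoeffding's inequalities give

$$\mathbb P[Y>\Lambda]\le\mathbb P[\Delta>q]+\mathbb P\Big[\max_{t\le7q}|Z_t|>\Lambda\Big]\le\frac{W+1}q.$$

By Hölder's inequality and $\beta<1$,

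$$\mathbb E[Y^\beta;\ Y>\Lambda]\le Cq^{\beta/2}\Big(\frac{W+1}{q}\Big)^{1-\beta/2}\le C(W+1).$$

Since $g(Z_\sigma)\le CY^\beta$, comparison with (7) gives $cq^{\beta/4}\le(W+1)\Lambda^{\beta-1/2}$. Hence $W\ge q^{(1-\beta)/4-o(1)}$. Now let $\beta\downarrow\kappa$. □

Lemmas 5 and 6 prove Theorem 2.

### 4.4 The set of exponents

**Corollary 1** *Over all instances with real probabilities, the set of exponents is $[0,1/8]\cup\{1/4,1/2\}$. Each value is attained with two attributes, unit costs and equal requirements.*

*Proof* Theorem 1 excludes all other values, and Theorem 2 supplies $(0,1/8)$. A single source returning $(0,0)$ gives exponent $0$. A single source returning $(0,0)$ or $(1,1)$ with equal probability has depth 1 and gives $1/2$.

For $1/8$, delete the exact repairs from $I_{\pi/2}$. In the policy of Lemma 5, take $\sigma=s$ and always use noisy repairs. This gives $W=O(s^{1/4})=q^{1/8+o(1)}$. Without exact repairs, the proof of Lemma 6 applies to any closed cone $K$ with opening angle in $(0,\pi)$. Letting that angle tend to zero gives $W\ge q^{1/8-o(1)}$.

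For $1/4$, delete the bulk source from $I_{\pi/2}$. Weight 2 on the targeted source, completed by fillers, shows that $f=6$. No optimal solution uses a discard. Every source lies in $T_1$, because the repairs can be given small weights whose effects on $z$ cancel.

The space $L_1$ contains the outcomes of $(0,1),(1,0),(0,2),(2,0)$ and of all diagonal tuples. It does not contain that of $(3,0)$, since every source has mean zero in $v$. So $S_1$ consists of all sources except the noisy repairs, and $Q\in\operatorname{cone}(S_1)$.

Within $S_1$ the exact repairs cannot be cancelled, so $T_2$ consists of the fillers and the targeted source. Then $L_2$ is spanned by the diagonal outcomes, and $S_2$ contains only the fillers. They miss value 5, so the depth is 2. □

The probabilities of $I_\omega$ are rational whenever $\cos\omega$ is. Rational instances therefore give a dense subset of $[0,1/8]$. For example, $\cos\omega=0$ gives $1/12$, and $\cos\omega=1/2$ gives $1/10$. The choice $\cos\omega=1/3$ gives an irrational exponent, since $\arccos(1/3)/\pi$ is irrational by Niven's theorem.

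## 5 A barrier for efficient policies

We now let the instance grow, and ask how closely an efficient policy can approach $F(q)$. Costs are 1 and all requirements equal $q$. Each source is a table sampled uniformly with replacement, and the tables contain $N$ tuples in total.

### 5.1 A simple upper bound

Solve (1), query each source $\lceil qx_i\rceil$ times, and then complete the groups one at a time. After the first stage, each count is a sum of independent indicators with mean at least $q$. Thinning it to mean $q$ shows that its expected shortfall is at most $\sqrt q$. Each missing tuple costs at most $N$ in expectation. The total expected cost is therefore at most

$$F(q)+n+mN\sqrt q.$$

### 5.2 Hardness

**Theorem 3** *For every constant $A>2$, there are a constant $q_0$ and a polynomial-time reduction with the following properties. It maps a SAT formula to a two-attribute instance with tables of bounded size, together with an integer $\nu=\Theta(m)$.*

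- *If the formula is satisfiable, then $W(q)\le2\nu\sqrt q$ for all $q\ge1$.*
- *Otherwise, $W(q)\ge A\nu\sqrt q$ for all $q\ge q_0$.*

We use the hardness of Label Cover [9–11]. An instance is a biregular bipartite graph with a nonempty set of allowed label pairs on each edge. For every $\eta>0$, there are constant degrees and a constant alphabet for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or no labeling satisfies more than an $\eta$ fraction of the edges.

We may assume that the graph is regular. To see this, replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. Selecting a random copy of each vertex shows that the best satisfiable fraction is unchanged.

*Proof* Put $\varepsilon=(200A)^{-2}$ and $\eta=\varepsilon^2/2$. Let the graph have $\nu$ vertices and degree $h$.

*Construction.* The two attributes have the same set of values. There is one value for each edge $e$. There are two values $b^+,b^-$ for each *block* $b$, which is a pair of a vertex and a label. Each block value has a filler returning its diagonal tuple.

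For each edge $e$ and each allowed label pair, there is one source. The pair determines two blocks, one at each endpoint. The source's table has $4h$ tuples of type $(e,e)$. For each of the two blocks $b$, it also has one tuple $(b^+,b^-)$ and one tuple $(b^-,b^+)$.

Give one source per edge the weight $1+1/h$. Each block value then receives equal mass, at most $1/4$, in both attributes, and fillers complete it. So $f=m/2$, the number of values.

Let $v_b$ be the number of collected tuples $(b^+,b^-)$ minus the number of tuples $(b^-,b^+)$. Let $\Delta$ be the number of queries beyond $qf$, which equals the total surplus in the first attribute. The values $b^+$ and $b^-$ together have surplus at least $|v_b|$. Hence

$$\Delta\ge\sum_b|v_b|.\tag8$$

*Satisfiable case.* Fix a satisfying labeling. For each edge $e$, query the corresponding source until it has returned $q$ copies of $(e,e)$. Then use fillers. Only $\nu$ blocks receive off-diagonal tuples.

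If such a block receives $X$ and $X'$ tuples of the two kinds, it contributes

$$|X-X'|+2\max\big(\min(X,X')-q,\,0\big)\ \le\ |X-X'|+|X+X'-q/2|$$

to $\Delta$. Here $X+X'$ is a sum of $hq$ independent geometric variables of mean $1/(2h)$. It has mean $q/2$ and variance at most $q$. Also, $\mathbb E(X-X')^2=q/2$. The expected contribution is at most $2\sqrt q$.

*Unsatisfiable case.* Consider any run of an optimal policy. It makes at least $q$ queries to the sources of each edge. Mark the first $q$ for each edge, and let $n_b$ count the marked queries that involve block $b$.

Call $b$ *heavy* if $n_b>\varepsilon hq$. The counts $n_b$ at a vertex sum to $hq$, so each vertex has at most $1/\varepsilon$ heavy labels. Choosing a random heavy label at each vertex shows that at most an $\eta/\varepsilon^2=1/2$ fraction of the edges have an allowed pair with both blocks heavy. There are $h\nu/2$ edges, so

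$$\sum_{b\text{ not heavy}}n_b\ge qh\nu/4.$$

Each $v_b$ is a martingale with increments at most 1 in absolute value. A query involving $b$ adds $2/(4h+4)\ge1/(4h)$ to its accumulated variance $V_b$. With $\lambda=\varepsilon q/4$, every run therefore has

$$\sum_b\min(V_b,\lambda)\ge q\nu/16.$$

For $q\ge q_0=4/\varepsilon$, Lemma 1 and (8) give

$$W\ge\frac{q\nu/16}{25\sqrt\lambda}=\frac{\nu\sqrt q}{200\sqrt\varepsilon}=A\nu\sqrt q.\qquad\square$$

Call a possibly randomized policy *efficient* if it chooses each query in time polynomial in $N$, $q$ and the number of earlier queries.

**Corollary 2** *Let $a,\delta>0$. Unless NP $\subseteq$ BPP, no efficient policy has expected cost at most $F(q)+N^aq^{1/2-\delta}$ on all two-attribute instances with unit costs and equal requirements.*

*Proof* Apply Theorem 3 with $A=10$ and $q=\lceil\max(q_0,N^{a/\delta})\rceil$. In the satisfiable case, such a policy has expected excess at most $3\nu\sqrt q$.

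If the policy has not finished after $2qf$ queries, interrupt it. Complete each value from a source that returns its diagonal tuple with probability at least $1/2$. An interrupted run would have had $\Delta\ge qf$, and it now has expected excess at most $3qf$. Since $\Delta\ge0$ on every run, the modification at most triples the expected excess.

The modified policy thus has expected excess at most $9\nu\sqrt q$ in the satisfiable case, and at least $10\nu\sqrt q$ otherwise. Its cost has variance $O((qf)^2)$. Polynomially many simulations distinguish the two cases with bounded error. □

## 6 Related work

**Data Tailoring and Acquisition** For disjoint groups, [1, 2] give an exact dynamic program and faster heuristics. For requirements on several attributes, [2, § 7] suggests successive single-attribute runs and gives no cost guarantee. Theorem 2 of [2] concerns the excess for one binary attribute. As printed, it makes the excess tend to zero. This cannot hold when every source contains both groups, because a query for the last missing tuple fails with constant probability. We do not use that theorem.

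Do et al. [12] study marginal quotas for a single stream of candidates. Al-Marjani et al. [13] collect prescribed counts in an unknown environment. Harding et al. [14] optimize estimation error under a sampling budget.

**Additive Gaps in Dynamic Allocation** The closest results come from revenue management. Jasin and Kumar [3] prove a bounded gap to the linear program under nondegeneracy. For accept/reject problems with finitely many types, bounded regret against the optimum holds without that assumption [4–6], although the gap to the linear program can be of square-root order. In those problems, the arrivals do not depend on the policy. In ours, the choice of source determines how the noise is correlated across attributes.

Besbes et al. [15] obtain a range of regret exponents for the multisecretary problem by varying the shape of a distribution with infinite support. Our instances have finitely many actions and outcomes. We know of no earlier classification of exponents in such a setting, nor of an irrational exponent. The square-root lower bounds for bandits with knapsacks in [16] concern unknown distributions.

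**Techniques** Re-solving at a time triggered by the accumulated deviation appears in Reiman and Wang [17]. The definition of depth and the exponents $2^{-k}$ are analogous to facial reduction and Sturm's error bounds [18]. The exponent $\kappa$ is the classical one for exit from a wedge [19, 20], and perturbing a harmonic function as in § 4.2 is a standard Lyapunov method [21]. The heavy-label argument in § 5 follows the usual analysis of minimization versions of Label Cover [22].

## 7 Extensions

**Several Tuples per Query** Section 3 uses only that each source has finitely many outcomes, all nonnegative integer vectors. With a larger $B$, Theorem 1 therefore holds for the model of [2, § 7] in which a query returns a bounded number of tuples, even if they are correlated. The set of exponents stays the same.

**Limitations** Every positive exponent requires $L_1\ne\mathbb R^m$, which is a degeneracy of the linear program. We have not studied how the intermediate rates appear at finite $q$ in nearly degenerate instances. Theorem 2 determines the excess only up to a factor $q^{o(1)}$. We do not know whether the exponent of a given instance of depth at least 3 is computable.

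## 8 Conclusions

We determined the possible growth exponents of the optimal excess cost in tailoring with marginal requirements, for known distributions and independent samples. Only $1/4$ and $1/2$ occur above $1/8$, and linear programming identifies these cases. Every value from $0$ to $1/8$ occurs with two attributes. When the error may depend polynomially on the size of the source tables, the $\sqrt q$ dependence of a simple linear programming policy has the best exponent available to efficient policies, unless NP $\subseteq$ BPP.

## References

1. Nargesian, F., Asudeh, A., Jagadish, H.V.: Tailoring data source distributions for fairness-aware data integration. PVLDB 14(11), 2519–2532 (2021)
2. Chang, J., Cui, B., Nargesian, F., Asudeh, A., Jagadish, H.V.: Data distribution tailoring revisited: cost-efficient integration of representative data. VLDB J. 33, 1283–1306 (2024)
3. Jasin, S., Kumar, S.: A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Math. Oper. Res. 37(2) (2012)
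4. Bumpensanti, P., Wang, H.: A re-solving heuristic with uniformly bounded loss for network revenue management. Manag. Sci. 66(7) (2020)
5. Arlotto, A., Gurvich, I.: Uniformly bounded regret in the multisecretary problem. Stoch. Syst. 9(3) (2019)
6. Vera, A., Banerjee, S.: The Bayesian prophet: a low-regret framework for online decision making. Manag. Sci. 67(3) (2021)
7. Burkholder, D.L.: Martingale transforms. Ann. Math. Stat. 37(6) (1966)
8. Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems. Princeton University Press (1956)
9. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
10. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
11. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4) (1998)
12. Do, V., Atif, J., Lang, J., Usunier, N.: Online selection of diverse committees. In: IJCAI (2021)
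13. Al-Marjani, A., Tirinzoni, A., Kaufmann, E.: Active coverage for PAC reinforcement learning. In: COLT (2023)
14. Harding, M.O., Singh, V., Kandasamy, K.: Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894 (2026)
15. Besbes, O., Kanoria, Y., Kumar, A.: Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078
16. Sankararaman, K.A., Slivkins, A.: Bandits with knapsacks beyond the worst case. arXiv:2002.00253
17. Reiman, M.I., Wang, Q.: An asymptotically optimal policy for a quantity-based network revenue management problem. Math. Oper. Res. 33(2) (2008)
18. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10(4) (2000)
19. Spitzer, F.: Some theorems concerning 2-dimensional Brownian motion. Trans. Am. Math. Soc. 87 (1958)
20. Denisov, D., Wachtel, V.: Random walks in cones. Ann. Probab. 43(3) (2015)
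21. Menshikov, M., Popov, S., Wade, A.: Non-homogeneous Random Walks. Cambridge University Press (2017)
22. Kortsarz, G.: On the hardness of approximating spanners. Algorithmica 30(3) (2001)
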